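# EXACT ASYMPTOTICS OF THE MINIMAX RISK FOR THE R-STAGE MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bernoulli $K$-armed bandit is controlled in $r$ stages over a horizon $T$. For every $K$ and $r$, the minimax risk over all $r$-stage strategies is shown to be asymptotically equal to a constant times $T^\alpha$, $\alpha=2^{r-1}/(2^r-1)$, with no logarithmic factor. The constant is identified as the value of a Gaussian game and is given by a backward recursion for worst-case priors. For fixed $r$ the relative error is at most a negative power of $T$. The formula remains valid when $r$ grows with $2^r=o(\ln T)$, which is the whole range where the risk is of larger order than $T^{1/2}$.

**Keywords:** multi-armed bandit, minimax control, batch processing, sequential decisions, limit experiment

## 1. INTRODUCTION

A sender has $T$ packages and $K\ge2$ ways of transmitting them. Alternative $\ell$ delivers a package correctly with an unknown probability $p_\ell$, and the sender wants as many correct deliveries as possible on average. Results can be examined only a few times. The packages are therefore sent in $r$ stages, each planned from the outcomes of the preceding ones.

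Kolnogorov and Melnikova (2007) studied procedures that test all surviving alternatives equally often and discard those that trail the leader by a threshold. For this class their main theorem gives a risk asymptotic to a constant times
$$T^{\alpha}(\ln T)^{(2^{r-2}-1)/(2^r-1)},\qquad \alpha=\frac{2^{r-1}}{2^r-1}.$$
For $K=2$, Perchet *et al.* (2016) proved an upper bound of the same order, and a lower bound of order $T^\alpha$ for stages of prescribed length. For $K$ Gaussian alternatives, Gao *et al.* (2019) obtained the upper bound $K^{1/2}T^\alpha$ up to logarithmic factors. They also proved a lower bound of order $r^{-2}K^{1/2}T^\alpha$ for data-dependent lengths, and asked whether the factor $r^{-2}$ can be removed.

Gaussian descriptions accurate enough to yield constants are available when the stages have comparable lengths (Kolnogorov, 2018; Hirano and Porter, 2023; Che and Namkoong, 2023). There the relevant differences between the $p_\ell$ have one order of magnitude. In the present problem the stage lengths have different orders, and the worst parameters involve $r$ different scales.

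This paper determines the minimax risk over all $r$-stage strategies up to a factor $1+o(1)$, for every fixed $K$ and uniformly in $r$. The strategy that attains it has the following form.

**Learning Stages:** A cheap pilot procedure samples each alternative in inverse proportion to its estimated distance from the best one. The main sample is allocated by a nearly minimax rule of a Gaussian game. The pilot supplies this rule with the information that the game reveals free of charge.

**Final Stage:** The remaining packages go to the alternative selected by the rule or, in exceptional cases, to the leader of the pilot.

Several ingredients are borrowed. Sorting alternatives by the stage at which they cause a loss is an idea of Kolnogorov and Melnikova (2007). The pilot is a form of inverse gap weighting (Abe and Long, 1999), which Simchi-Levi and Xu (2022) used with few updates. Comparing two experiments by simulating one from the other, with the help of a preliminary estimate, follows Le Cam (1986).

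Section 2 defines the game and states the results. Section 3 proves them, and Section 4 discusses their scope.

## 2. ASYMPTOTIC VALUE OF THE MINIMAX RISK

For $0<w\le1/2$ let
$$\Theta=\{\theta=(p_1,\dots,p_K)\in[0,1]^K:\ |p_k-p_\ell|\le w\text{ for all }k,\ell\}.$$
This is the parameter set of Kolnogorov and Melnikova, with $w=\Delta W$. Write $p^*=\max_\ell p_\ell$ and $\Delta_\ell=p^*-p_\ell$.

At stage $i=1,\dots,r$, a *strategy* $\pi$ applies alternative $\ell$ a number $N_i(\ell)\ge0$ of times. The vector $N_i$ may depend on the outcomes of earlier stages and on a random seed, and $\sum_{i,\ell}N_i(\ell)=T$. The minimax risk is
$$R_T=\inf_\pi\sup_{\theta\in\Theta}\mathbf E_{\pi,\theta}\sum_{i,\ell}\Delta_\ell N_i(\ell).$$
With $V=1/4$, put
$$\lambda=(Tw^2/V)^{1/(2^{r+1}-2)},\qquad \rho=\lambda(VT)^{1/2}=V^{1-\alpha}w^{2\alpha-1}T^\alpha .$$
The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

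**The game.** A *scenario* is a sequence $\mu=(\mu_0,\dots,\mu_{r-1})$ of vectors $\mu_i\in\mathbb R^{S_i}$. Here $S_0=\{1,\dots,K\}$, and $S_{i+1}$ is the set of maximal coordinates of $\mu_i$. Thus each vector compares the alternatives left tied by its predecessor. We require $\mu_0\in[-1,0]^K$ and $\max\mu_0=0$, and we put $g_i(\ell)=\max\mu_i-\mu_i(\ell)$.

Nature fixes a scenario. At step $i=1,\dots,r$ the statistician

1. chooses $a_i\in[0,\infty)^{S_{i-1}}$ and pays $\langle g_{i-1},a_i\rangle$;
2. if $i<r$, is told $\mu_{i-1}$, and hence $S_i$, and then observes independent variables $Y_i(\ell)\sim\mathcal N(\mu_i(\ell),1/a_i(\ell))$ for those $\ell\in S_i$ with $a_i(\ell)>0$.

The last vector $a_r$ must be a unit coordinate vector, that is, a selection of one alternative. A *rule* is a randomized way of playing whose allocations are bounded by some number depending on the rule. For a set $F$ of scenarios, let $c(F)$ be the infimum over rules of the supremum over $F$ of the expected total payment. Define
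$$c_{K,r}=\sup\{c(F):F\text{ finite}\}.$$
This number depends on neither $T$ nor $w$.

**Theorem 2.1.** For every $K\ge2$ there is a constant $C$, depending only on $K$, such that for all $r\ge2$, $T$ and $w$ with $\lambda\ge C$,
$$\left|\frac{R_T}{V^{1-\alpha}w^{2\alpha-1}T^\alpha}-c_{K,r}\right|\le C\lambda^{-1/100}. \tag{1}$$

The constant has a Bayesian expression. Let $\nu$ be a finitely supported measure on tails $(\mu_i,\dots,\mu_{r-1})$ with a common set $S_i$. Define
$$W_{r-1}(\nu)=\min_{\ell\in S_{r-1}}\int g_{r-1}(\ell)\,d\nu,$$
$$W_i(\nu)=\inf_{a\in(0,\infty)^{S_i}}\Big\{\int\langle g_i,a\rangle\,d\nu+\sum_x\int W_{i+1}(\nu_{x,a,y})\,dy\Big\}. \tag{2}$$
Here $x$ runs over the values of $\mu_i$, and $y$ over $\mathbb R^{\arg\max x}$. The measure $\nu_{x,a,y}$ gives the tail $(\mu_{i+1},\dots,\mu_{r-1})$ the mass
$$\nu(x,\mu_{i+1},\dots,\mu_{r-1})\prod_{\ell\in\arg\max x}a(\ell)^{1/2}\varphi\big(a(\ell)^{1/2}(y(\ell)-\mu_{i+1}(\ell))\big).$$

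**Theorem 2.2.** The constant $c_{K,r}$ is the supremum of $W_0(\nu)$ over finitely supported probability measures $\nu$ on scenarios. For each $K$, the numbers $c_{K,r}$ are positive and converge to a limit $c_{K,\infty}\in(0,\infty)$ as $r\to\infty$.

For two alternatives there are explicit estimates. Let $m=\max_{x>0}x\Phi(-x)=0.16997\ldots$ and $\kappa=0.585$.

**Theorem 2.3.** For all $r\ge2$,
$$c_{2,r}\le\big[m\kappa^{-1}(2\kappa^2)^{2^{1-r}}\big]^\alpha<0.54. \tag{3}$$
Moreover, $c_{2,2}=(\sqrt2\,m)^{2/3}$ and $c_{2,3}>0.41$.

*Table 1. Asymptotic risk divided by $\rho$ for $K=2$*

| $r$ | Kolnogorov and Melnikova (2007) | All strategies |
|---|---|---|
| 2 | $0.387$ | $0.387$ |
| 3 | $0.408(\ln T)^{1/7}$ | between $0.41$ and $0.47$ |
| 4 | $0.386(\ln T)^{1/5}$ | below $0.51$ |

For $K$ alternatives, their formula multiplies the middle column by $K-1$. This factor is not optimal even for two stages. Allocating $a$ to every alternative gives
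$$c_{K,2}\le\max_{1\le k\le K}\{(K-k)a+C_ka^{-1/2}\},$$
where $C_1=0$, $C_2\approx0.240$, $C_3\approx0.372$ are their selection constants. For $K=3$ and $a=0.26$ the bound is about $0.73$, against $0.77$.

If $\lambda$ stays bounded, then $R_T=O(T^{1/2})$, which is the order of the risk without any restriction on stages (Vogel, 1960). Indeed, $R_T$ does not increase with $r$, and for $\lambda\ge1$ removing one stage at most cubes $\lambda$. So if $\lambda<C$, we can remove stages until either $\lambda\in[C,C^3]$ and (1) applies, or $r=2$, $\lambda<C$ and $R_T\le wT=\lambda^3(VT)^{1/2}$. Hence Theorems 2.1 and 2.2 give $R_T\sim c_{K,r}\rho$ whenever $R_T/T^{1/2}\to\infty$. For fixed $w$ this is the range $2^r=o(\ln T)$. In particular, for fixed $K$ the Bernoulli problem has no factor decaying with $r$.

The proof converts every strategy into a rule, and every nearly minimax rule into a strategy, with almost the same risk. The accuracy of the conversion improves geometrically with the distance from the last stage, so the total error does not grow with $r$.

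## 3. PROOFS

### 3.1 Some auxiliary estimates

From now on, $C$ denotes constants depending only on $K$. Let $u$ be an integer with $u_*\le u\le\lambda^{1/100}$, where $u_*$ is sufficiently large in terms of $K$. For $0\le i\le r$ put
$$u_i=2^{r-i}u,\quad A_i=u_i^{16},\quad h_i=u_i^{-30},\quad \lambda_i=\lambda^{2^{r-i}},\quad \delta_i=V\lambda_i/\rho,\quad n_i=V/\delta_i^2 .$$
The vector $\mu_i$ will represent differences of order $\delta_i$, and the allocation $a_i$ will represent about $a_in_i$ packages. Direct calculation gives $\delta_0=w$, $n_r=T$ and, for $i\ge1$,
$$n_i\delta_{i-1}=\rho,\qquad \delta_{i-1}/\delta_i=\lambda_i\ge u_i^{100},\qquad \delta_i\le u_i^{-100},\qquad n_i\ge u_i^{200}. \tag{4}$$
Also $n_i\le Tu_i^{-100}$ for $1\le i<r$. We repeatedly use $\sum_{j\le i}u_j^{-b}\le2u_i^{-b}$ for $b\ge1$.

Two sets of scenarios are needed. In both, $|\mu_i(\ell)|\le u_i^3$ for all $i,\ell$.

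- In $F_u$, every coordinate of $\mu_i$ is a multiple of $h_i$.
- In $F_u^+$, every nonzero $g_i(\ell)$ is at least $h_i$.

The set $F_u$ is finite and contained in $F_u^+$. Any finite set of scenarios lies in $F_u^+$ for all large $u$.

Distances between distributions are always total variation distances.

**Lemma 3.1.** (a) Let $p\in[1/4,3/4]$. Round a variable with law $\mathcal N(Np',NV)$ to the nearest integer in $[0,N]$. Its distance from $\mathrm{Bin}(N,p)$ is at most
$$C\big(N^{-1/2}+|p-1/2|+N^{1/2}|p-p'|\big).$$

(b) Let $p,q\in[0,1]$ and $s>0$. Let $\bar X$ be the mean of $N$ independent Bernoulli($p$) variables, and let $Z$ be an independent standard normal variable. The distance of $\bar X+sZ$ from $\mathcal N(p,\,q(1-q)/N+s^2)$ is at most
$$C\big(|p-q|(Ns^2)^{-1}+N^{-1/2}(Ns^2)^{-3/2}\big).$$

*Proof.* (a) A sum of independent indicators with total variance $\sigma^2$ is within distance $C/\sigma$ of a normal variable with the same mean and variance, rounded to the nearest integer (Chen *et al.*, 2011, Theorem 7.1). The other two terms bound the distance between $\mathcal N(Np,Np(1-p))$ and $\mathcal N(Np',NV)$.

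(b) We use Lindeberg's replacement argument. For a Borel set $B$, the function $f(x)=\mathbf P(x+sZ\in B)$ satisfies $|f''|\le Cs^{-2}$ and $|f'''|\le Cs^{-3}$. Replace the centered summands of $\bar X$ one by one by centered normal variables of variance $q(1-q)/N^2$. By Taylor's formula, each replacement changes the expectation of $f$ by at most $C(|p-q|s^{-2}N^{-2}+s^{-3}N^{-3})$. ■

We now define the **pilot**. Put $\tau_i=u_i\delta_i$ and $D_0(\ell)=\tau_0$. At stage $i<r$ the pilot applies alternative $\ell$
$$M_i(\ell)=\left\lceil\frac{2\rho}{u_iD_{i-1}(\ell)}\right\rceil$$
times. Let $\hat p_i(\ell)$ be the mean of these outcomes alone, and put
$$\hat p_i^*=\max_\ell\hat p_i(\ell),\qquad \hat\Delta_i(\ell)=\hat p_i^*-\hat p_i(\ell),\qquad D_i(\ell)=\hat\Delta_i(\ell)+\tau_i .$$
The *leader* is an alternative with $\hat\Delta_{r-1}(\ell)=0$.

**Lemma 3.2.** For every $\theta\in\Theta$ there are random variables $\xi_i\ge1$, determined by the pilot data, such that $\mathbf E\xi_i^{40}\le C$ and, for $1\le i<r$ and all $\ell$,
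$$|\hat p_i(\ell)-p_\ell|\le\xi_i\tau_i(1+\Delta_\ell/\tau_{i-1})^{1/2}, \tag{5}$$
$$|\hat p_i^*-p^*|\le\xi_i\tau_i,\qquad |\hat\Delta_i(\ell)-\Delta_\ell|\le\Delta_\ell/2+2\xi_i\tau_i . \tag{6}$$
Further, $M_i(\ell)\le n_i$, the expected loss of the pilot is at most $C\rho/u$, and $R_T\le C\rho$.

*Proof.* Put $\xi_0=1$. We have $D_{i-1}(\ell)\le3\xi_{i-1}(\Delta_\ell+\tau_{i-1})$, by definition if $i=1$ and by (6) at the previous stage otherwise. By (4), $V/M_i(\ell)\le\tau_i^2D_{i-1}(\ell)/\tau_{i-1}$. Let
$$Z_i=\max\Big\{1,\ \max_\ell(M_i(\ell)/V)^{1/2}|\hat p_i(\ell)-p_\ell|\Big\},\qquad \zeta_i=Z_i(3\xi_{i-1})^{1/2},\qquad \xi_i=\zeta_i+\frac{\zeta_i^2}{4\lambda_i}.$$
Since $\tau_i/\tau_{i-1}=1/(2\lambda_i)$,
$$|\hat p_i(\ell)-p_\ell|\le\zeta_i\tau_i(1+\Delta_\ell/\tau_{i-1})^{1/2}\le\zeta_i\tau_i+\frac{\Delta_\ell}2+\frac{\zeta_i^2\tau_i^2}{2\tau_{i-1}}=\frac{\Delta_\ell}2+\xi_i\tau_i .$$
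This gives (5) and (6).

By Hoeffding's inequality, the conditional expectation of $Z_i^{80}$ given earlier stages is at most $C$. Hence
$$\|\xi_i\|_{40}\le C\|\xi_{i-1}\|_{40}^{1/2}+C\lambda^{-1}\|\xi_{i-1}\|_{40}.$$
As $C\lambda^{-1}\le1/2$, these norms are bounded uniformly in $i$ and $r$.

Next, $M_i(\ell)\le1+n_i/u_i^2\le n_i$. From (6),
$$\Delta_\ell\le2\hat\Delta_i(\ell)+4\xi_i\tau_i\le4\xi_iD_i(\ell), \tag{7}$$
and $\Delta_\ell\le D_0(\ell)$ as well. Therefore $\Delta_\ell M_i(\ell)\le w+8\xi_{i-1}\rho/u_i$, where $w=\rho/n_1\le\rho/u_i$. Summation bounds the expected loss of the pilot.

Finally, give all remaining packages to the leader. By (7) this costs at most $4T\tau_{r-1}\mathbf E\xi_{r-1}\le Cu\rho$. Taking for $u$ a constant large enough for the present proof gives $R_T\le C\rho$. ■

A rule may make very large allocations. The next lemma shows that they rarely matter for later steps.

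Say that a play *halts* at the first step $H<r$ at which one of the following occurs:

- $|S_H|=1$;
- $|S_H|\ge2$ and $a_H(\ell)>A_H$ for some $\ell\in S_H$.

The second case is called an *overflow*. If there is no such step, put $H=r$. Whether $H=i$ is known before $Y_i$ is drawn. Put $\bar a_i=\min(a_i,A_i)$, coordinatewise, and call $\sum_{i\le H}\langle g_{i-1},\bar a_i\rangle$ the *truncated payment*.

**Lemma 3.3.** Let $F$ be $F_u$ or $F_u^+$. Suppose that the expected truncated payment of a rule is at most $v$ for all scenarios in $F$. Then for each of them the probability of overflow is at most $C(1+v)u^{-4}$.

*Proof.* Fix $\mu\in F$, a step $i<r$ with $|S_i|\ge2$, and $\ell\in S_i$. Consider the event $\mathcal E=\{H\ge i,\ a_i(\ell)>A_i\}$, and put $b=u_{i-1}^{-12}$.

Construct $\mu'$ as follows. Keep $\mu_0,\dots,\mu_{i-2}$. Lower $\mu_{i-1}(\ell)$ by $b$ or, if this would leave the permitted range, raise another maximal coordinate by $b$. Let all later vectors be zero. Then $\mu'\in F$ and $g'_{i-1}(\ell)=b$, so
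$$\mathbf P_{\mu'}(\mathcal E)\le v/(bA_i)\le Cvu_i^{-4}.$$

The event $\mathcal E$ is determined by the information available when $a_i$ is chosen. In this information the two scenarios differ only through the mean of one coordinate of $Y_{i-1}$, and not at all if $i=1$. The condition $H\ge i$ is decided before $Y_{i-1}$ is drawn, and it forces $a_{i-1}\le A_{i-1}$ on $S_{i-1}$. Consequently
$$\mathbf P_\mu(\mathcal E)\le\mathbf P_{\mu'}(\mathcal E)+bA_{i-1}^{1/2}\le C(1+v)u_i^{-4}.$$
Sum over $i$ and $\ell$. ■

### 3.2 Estimation of the minimax risk from below

**Lemma 3.4.** $c(F_u^+)\le R_T/\rho+C/u$.

*Proof.* Take a strategy $\pi$ with maximal loss at most $v\rho$, where $v=R_T/\rho+1/u\le C$.

*The parameter.* To $\mu\in F_u^+$ assign $\theta$ with coordinates
$$p_\ell=\tfrac12+w\mu_0(\ell)+\sum_{1\le i<r:\ \ell\in S_i}\delta_i(\mu_i(\ell)-u_i^3).$$
Put $\eta_i=\sum_{i<j<r}2u_j^3\delta_j$. By (4), $\eta_i\le Cu_i^{-97}\delta_i$. For $\ell\in S_1$ we have $1/2-\eta_0\le p_\ell\le1/2$. Hence all $p_\ell$ lie in $[1/2-w,1/2]$, and $\theta\in\Theta$.

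For $\ell\in S_i$,
$$0\le b_i+\delta_i\mu_i(\ell)-p_\ell\le\eta_i,\qquad \Delta_\ell\ge\delta_ig_i(\ell)-\eta_i, \tag{8}$$
where $b_i$ depends only on $\mu_0,\dots,\mu_{i-1}$. These vectors also determine $p_\ell$ for every $\ell\notin S_i$.

*The rule.* We run $\pi$ on artificial outcomes. When $\pi$ requests $N_i$ at a stage $i<r$, the rule chooses
$$a_i(\ell)=N_i'(\ell)/n_i,\qquad N_i'(\ell)=N_i(\ell)+\lceil n_iu_i^{-4}\rceil,\qquad \ell\in S_{i-1}.$$
If the play does not halt at step $i$, the outcomes are produced as follows.

- For $\ell\notin S_i$, they are drawn with the known probability $p_\ell$.
- For $\ell\in S_i$, round $N_i'(\ell)(b_i+\delta_iY_i(\ell))$ as in Lemma 3.1(a). Place this many successes uniformly at random among $N_i'(\ell)$ positions, and pass the first $N_i(\ell)$ positions to $\pi$.

After a halt the rule allocates nothing until step $r$, when it selects any element of $S_{r-1}$. If $H=r$, it obtains $N_r$ from $\pi$ and draws $\ell$ with probability $T^{-1}\sum_{i\le r}N_i(\ell)$. It selects $\ell$ if $\ell\in S_{r-1}$, and any element of $S_{r-1}$ otherwise.

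*Comparison.* For $i<H$ and $\ell\in S_i$ we have $n_iu_i^{-4}\le N_i'(\ell)\le A_in_i$. By (4), (8) and Lemma 3.1(a), the artificial outcomes of stage $i$ are within distance $Cu_i^{-89}$ of genuine ones.

Couple the play, stage by stage, with a genuine run of $\pi$ under $\theta$. The probability of a discrepancy before step $i$ is at most $Cu_i^{-89}$. The truncated payment at step $i$ never exceeds $Cu_i^{19}$. So discrepancies contribute at most $C/u$ in total.

Suppose there is no discrepancy before step $i\le H$. If $i<r$, the added term $\lceil n_iu_i^{-4}\rceil$ costs at most $C/u_i$, and (8) gives
$$\langle g_{i-1},\bar a_i\rangle\le\frac1\rho\sum_\ell\Delta_\ell N_i(\ell)+\frac{KA_i\eta_{i-1}}{\delta_{i-1}}+\frac C{u_i}\le\frac1\rho\sum_\ell\Delta_\ell N_i(\ell)+\frac C{u_i}.$$
If $i=r$, the payment averaged over the final draw is at most
$$\frac1\rho\sum_\ell\Delta_\ell N_r(\ell)+\frac{2u_{r-1}^3}{T}\Big(K\sum_{1\le j<r}A_jn_j+\sum_{\ell\notin S_{r-1}}\sum_{j\le r}N_j(\ell)\Big).$$
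The first term in parentheses is at most $CTu^{-84}$. Every $\ell\notin S_{r-1}$ has $g_j(\ell)\ge h_j$ for some $j\le r-2$. By (4) and (8), $\Delta_\ell\ge h_j\delta_j/2\ge u^4\delta_{r-1}$. In the genuine run the second term therefore has expectation at most $v\rho/(u^4\delta_{r-1})=vTu^{-4}$.

It follows that the expected truncated payment is at most $v+C/u$ throughout $F_u^+$. By Lemma 3.3, overflow has probability at most $Cu^{-4}$.

Now let the rule actually allocate $\bar a_i$, and compute $a_i$ only to decide whether to halt. The observations used before the halt keep their law. After the halt the rule pays nothing if $|S_H|=1$, and at most $2u_{r-1}^3$ after an overflow. Its full expected payment is thus at most $v+C/u$. ■

### 3.3 Estimation of the minimax risk from above

**Lemma 3.5.** $R_T/\rho\le c(F_u)+C/u$.

*Proof.* Take a rule $\sigma$ whose expected payment on $F_u$ is at most $v=c(F_u)+1/u$. By Lemmas 3.2 and 3.4, $v\le C$. Fix $\theta\in\Theta$.

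The strategy runs the pilot and takes a separate main sample. We may regard the two as drawn from independent sequences of outcomes. The pilot never uses the main sample.

*The scenario.* Put $\hat p_r(\ell)=p_\ell$ and $\xi_r=1$, so that (5) and (6) also hold for $i=r$. Let $[x]_i$ denote $x$ rounded down to a multiple of $h_i$. Define $U_0=S_0$ and
$$\mu_0(\ell)=-\min\{1,[\hat\Delta_1(\ell)/w]_0\}.$$
For $1\le i<r$ define successively
$$U_i=\{\ell\in U_{i-1}\cap S_i:\ \hat\Delta_i(\ell)\le2u_i^2\delta_i\},$$
$$\mu_i(\ell)=\begin{cases}[(\hat p_{i+1}^*-\hat p_i^*)/\delta_i]_i-[\hat\Delta_{i+1}(\ell)/\delta_i]_i,&\ell\in U_i,\\ -u_i^3,&\ell\in S_i\setminus U_i,\end{cases}$$
with values outside $[-u_i^3,u_i^3]$ clipped to this interval.

Then $\mu$ always belongs to $F_u$, and it is a function of $\theta$ and the pilot data. After stage $i<r$ the strategy knows $\mu_{i-1}$, $S_i$ and $U_i$. Only $\mu_{r-1}$ involves the unknown $\theta$, and the game never reveals this vector.

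Let $G_i=\{\xi_j\le u_j\text{ for all }j\le i\}$. By Markov's inequality, $\mathbf P(G_i^c)\le Cu_i^{-40}$. By (7), and trivially for $i=0$,
$$\Delta_\ell\le4u_i(u_i+\xi_i)\delta_i,\qquad \ell\in U_i . \tag{9}$$
We claim that for $0\le i<r$, on $G_{i+1}$, the set $U_i$ contains every best alternative and
$$\Delta_\ell/\delta_i\le g_i(\ell)+2h_i,\qquad \ell\in U_i, \tag{10}$$
$$|\mu_i(\ell)-(p_\ell-\hat p_i^*)/\delta_i|\le2h_i,\qquad \ell\in U_i,\ i\ge1, \tag{11}$$
$$g_i(\ell)\ge u_i^3/2,\qquad \ell\in S_i\setminus U_i . \tag{12}$$

Indeed, for $\ell\in U_i$, (9) gives $\Delta_\ell/\tau_i\le8u_i$. By (4)–(6),
$$|\hat p_{i+1}(\ell)-p_\ell|+|\hat p_{i+1}^*-p^*|\le u_i^3\delta_{i+1}<h_i\delta_i . \tag{13}$$
For $i\ge1$ the unclipped value of $\mu_i(\ell)$ is therefore at most $12u_i^2$ in absolute value. For $i=0$ we get $[\hat\Delta_1(\ell)/w]_0\le1$. So no clipping occurs, and (11) follows from (13).

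If a best alternative $\ell^*$ lies in $U_i$, then (6) gives $\hat\Delta_{i+1}(\ell^*)\le2u_{i+1}^2\delta_{i+1}<h_i\delta_i$. Hence $\ell^*$ maximizes $\mu_i$ and, if $i+1<r$, lies in $U_{i+1}$. By induction from $U_0$, it does lie in $U_i$. This yields (12), and also $g_i(\ell)=[\hat\Delta_{i+1}(\ell)/\delta_i]_i$ on $U_i$. The latter identity and (13) give (10).

*Learning stages.* The strategy runs $\sigma$ until the play halts. At a stage $i<r$ with $i\le H$, it takes for each $\ell\in U_{i-1}$ a main sample of size
$$N=\lceil(\bar a_i(\ell)+u_i^{-3})n_i\rceil,$$
with mean $\bar X$. It then reports $\mu_{i-1}$ to $\sigma$. If the play does not halt, it supplies the observations for which $a_i(\ell)>0$ as follows.

- For $\ell\in S_i\setminus U_i$, it draws $Y_i(\ell)$ from $\mathcal N(-u_i^3,1/a_i(\ell))$.
- For $\ell\in U_i$, it draws a fresh standard normal variable $Z$ and puts
$$Y_i(\ell)=\frac{\bar X+sZ-\hat p_i^*}{\delta_i},\qquad s^2=\frac{\delta_i^2}{a_i(\ell)}-\frac{\hat p_i^*(1-\hat p_i^*)}N .$$

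The last definition is legitimate, because $a=a_i(\ell)\le A_i$ and so
$$s^2\ge\delta_i^2\Big(\frac1a-\frac1{a+u_i^{-3}}\Big)\ge\frac{\delta_i^2u_i^{-35}}2 .$$
The learning stages, pilot included, use at most $K\sum_{1\le i<r}(A_i+3)n_i<T$ packages.

*Final stage.* The *candidate* is the selection of $\sigma$ if $H=r$, and the sole element of $S_H$ if the play halted with $|S_H|=1$. All remaining packages go to the candidate if it belongs to $U_{r-1}$. In every other case, including overflow, they go to the leader.

*Comparison.* Condition on all pilot data. This fixes $\mu$ and does not affect the law of the sequences from which the main sample is drawn.

On $G_{i+1}$, for $\ell\in U_i$, we have
$$|p_\ell-\hat p_i^*|\le9u_i^2\delta_i,\qquad N\ge n_iu_i^{-3},\qquad Ns^2\ge u_i^{-38}/8 .$$
By Lemma 3.1(b) and (11), the conditional law of $Y_i$ is within distance
$$C(u_i^{59}\delta_i+h_iA_i^{1/2})\le Cu_i^{-22}$$
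of its law in the game. Couple the run with a genuine play of $\sigma$ against $\mu$. On $G_i$, the conditional probability of a discrepancy before step $i$ is at most $Cu_i^{-22}$.

Let $Q_i$ be the loss of stage $i$ outside the pilot, divided by $\rho$. By (9), and by (7) for the leader,
$$Q_i\le Cu_i^{17}(u_i+\xi_{i-1}),\qquad 1\le i\le r.$$
By the Cauchy–Schwarz inequality, $G_i^c$ contributes at most $Cu_i^{-2}$ to $\mathbf EQ_i$. Discrepancies on $G_i$ contribute at most $Cu_i^{-4}$.

It remains to consider $G_i$ with no discrepancy before step $i$. For $i<r$, (9) and (10) give
$$Q_i\le\langle g_{i-1},\bar a_i\rangle\mathbf 1\{i\le H\}+C/u_i .$$
For $i=r$, (7) shows that the leader has $\Delta_\ell/\delta_{r-1}\le4u_{r-1}^2\le u_{r-1}^3/2$. There are three cases.

- If $H=r$, then (10) and (12) give $Q_r\le\langle g_{r-1},a_r\rangle+2h_{r-1}$, whether or not the candidate is replaced.
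- If the play halted with $|S_H|=1$, the candidate is a best alternative and lies in $U_{r-1}$. So $Q_r=0$.
- After an overflow, $Q_r\le4u_{r-1}^2$. By Lemma 3.3, overflow in the genuine play has probability at most $Cu^{-4}$.

For every value of the pilot data, the expected truncated payment of the genuine play is at most $v$. Hence $\sum_i\mathbf EQ_i\le v+C/u$. Adding the loss of the pilot proves the lemma. ■

*Proof of Theorem 2.1.* Since $F_u\subset F_u^+$, Lemmas 3.4 and 3.5 give
$$|R_T/\rho-c(F_u)|\le C/u . \tag{14}$$
Fix $r$ and $w$, and let $T\to\infty$, so that every $u\ge u_*$ eventually becomes admissible. A finite set $F$ lies in $F_u^+$ for all large $u$, so Lemma 3.4 yields $c(F)\le\liminf_TR_T/\rho$. Together with (14), this shows that for all $u\ge u_*$,
$$c(F_u)\le c_{K,r}\le c(F_u)+C/u . \tag{15}$$
These inequalities involve neither $T$ nor $w$. Now (1) follows from (14) and (15) with $u=\lfloor\lambda^{1/100}\rfloor$. ■

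Letting $T\to\infty$ in Lemmas 3.2 and 3.4, we also obtain
$$c_{K,r}\le C,\qquad c(F_u^+)\le c_{K,r}+C/u . \tag{16}$$

### 3.4 Estimation of the constants

*Proof of Theorem 2.2.* For finite $F$, the vectors of expected payments of rules form a convex subset of $\mathbb R^F$. By the separation theorem, $c(F)$ is the largest Bayes risk of a prior on $F$.

Rounding allocations up to a fine finite grid of positive numbers costs arbitrarily little, since excess precision can be cancelled by adding noise. On such a grid, backward induction gives the Bayes risk by (2), with $\nu_{x,a,y}$ as the unnormalized posterior. Refining and enlarging the grid gives $W_0(\nu)$, by dominated convergence. This proves the first assertion.

The game also makes sense for $r=1$, and $c_{K,1}=1-1/K$. We show that for $r\ge1$ and $0<\varepsilon<1/C$,
$$c_{K,r+1}\ge(1-C\varepsilon)\,k\,c_{K,r},\qquad k=\varepsilon^{1/(2^r-1)} . \tag{17}$$

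Put $t_i=k^{2^{r-i}-1}$, so that $t_0=\varepsilon$, $t_r=1$ and $t_{i-1}/t_i^2=k$. Multiplying $\mu_i$ and $Y_i$ by $t_i$, and $a_i$ by $t_i^{-2}$, preserves the structure of the game and multiplies every payment by $k$.

Given a finite set $F$ for $r$ steps, form the following scenarios for $r+1$ steps:

- $(0,t_0\mu_0,\dots,t_{r-1}\mu_{r-1})$, for $\mu\in F$;
- for each $\ell$, one scenario whose first vector is $-1$ at $\ell$ and zero elsewhere.

Take a rule with expected payment at most $v$ on these scenarios, where $v\le C$ is arbitrarily close to $c_{K,r+1}$. The second family forces $\mathbf Ea_1(\ell)\le v$.

In the first family the mean of $Y_1$ lies in $[-\varepsilon,0]^K$. Given $a_1$, the pointwise infimum of the densities of $Y_1$ over this cube has integral $\prod_\ell2\Phi(-\varepsilon a_1(\ell)^{1/2}/2)$. The expectation of this product is at least $1-K\varepsilon v^{1/2}$. So the joint law of the seed and $Y_1$ dominates $1-C\varepsilon$ times a probability law that does not depend on $\mu$.

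Draw the seed and $Y_1$ from that law, continue with the rule, and undo the scaling. Payments are nonnegative, so the resulting $r$-step rule pays at most $v/((1-C\varepsilon)k)$ on $F$ in expectation. This proves (17).

With $\varepsilon=2^{-r}/C$, (17) reads $c_{K,r+1}\ge q_rc_{K,r}$, where $0<q_r<1$ and $\prod_{r\ge1}q_r>0$. The sequence $c_{K,r}/\prod_{j<r}q_j$ is positive, nondecreasing and, by (16), bounded. The remaining assertions follow. ■

*Proof of Theorem 2.3.* For $K=2$ put $I_i=a_i(1)a_i(2)/(a_i(1)+a_i(2))$, with $I_i=0$ if a coordinate vanishes. This is the reciprocal of the variance of $Y_i(1)-Y_i(2)$. In any scenario at most one of the vectors $g_i$ is nonzero, so it is enough to bound the payment at each step separately.

*Upper bound.* We use a softened form of the allocation of Thompson (1933). Let $b^2=2/5$ and $k=b/(m\sqrt{1+b^2})$. Start with $a_1=(v,v)$, which costs at most $v$. While both alternatives remain, put $z_i=I_i^{1/2}(Y_i(1)-Y_i(2))$ and
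$$a_{i+1}=kvI_i^{1/2}\big(\Phi(bz_i),\Phi(-bz_i)\big),\qquad 1\le i\le r-2 .$$
If the coordinates of $\mu_i$ differ by $x$, the conditional expected payment at step $i+1$ is
$$kv\,xI_i^{1/2}\,\Phi\big(-bxI_i^{1/2}/\sqrt{1+b^2}\big)\le v .$$
At step $r$ select the larger coordinate of $Y_{r-1}$. The expected payment is at most $m\mathbf EI_{r-1}^{-1/2}$, and it is nonzero only if $\mu_0,\dots,\mu_{r-2}$ are all tied. In that case $z_1,\dots,z_{r-2}$ are independent standard normal variables, and
$$I_{i+1}=vI_i^{1/2}\chi_i,\qquad \chi_i=k\Phi(bz_i)\Phi(-bz_i).$$
The inequality $4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$ (Pólya, 1949) gives
$$\mathbf E\chi_i^{-1/2}\le\big(k(1-2b^2/\pi)/4\big)^{-1/2}\le\kappa^{-1/2}.$$
By Jensen's inequality, $\mathbf EI_{i+1}^{-t}\le(\kappa v)^{-t}\mathbf EI_i^{-t/2}$ for $0<t\le1/2$. Therefore
$$m\mathbf EI_{r-1}^{-1/2}\le m(\kappa v)^{-(1-2^{2-r})}(v/2)^{-2^{1-r}} .$$
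The right side equals $v$ when $v$ is the middle expression in (3). That expression increases with $r$ to $(m/\kappa)^{1/2}<0.54$, and it equals $(\sqrt2\,m)^{2/3}$ for $r=2$.

*Lower bounds.* Let $v>c_{2,r}$. For fixed $x,y,L>0$, all scenarios used below lie in $F_u^+$ when $u$ is large. By (16), some rule has expected payment at most $v$ on all of them. Put $J=(a_1(1)+a_1(2))/4$. The choices $\mu_0=(-1,0)$ and $\mu_0=(0,-1)$ give $\mathbf EJ\le v/2$.

Let $r=2$. Averaging over $\mu_0=0$, $\mu_1=\pm(x/2,-x/2)$, and using convexity in $J$, we get
$$v\ge x\mathbf E\Phi(-xJ^{1/2})\ge x\Phi(-x(v/2)^{1/2}).$$
The best choice of $x$ gives $v^{3/2}\ge\sqrt2\,m$.

Let $r=3$, and let $\mathbf E$ refer to $\mu_0=\mu_1=0$. The likelihood ratios $\Lambda_\pm$ of $\mu_1=\pm(x/2,-x/2)$ with respect to $\mu_1=0$ satisfy $\Lambda_+\Lambda_-=e^{-x^2J}$. By the inequalities between the arithmetic, geometric and harmonic means,
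$$v\ge\frac x2\,\mathbf E\big(\Lambda_+a_2(2)+\Lambda_-a_2(1)\big)\ge2x\,\mathbf E\big(e^{-x^2J/2}I_2\big). \tag{18}$$

Next take $\mu_0=\mu_1=0$ and $\mu_2=(d,d)\pm(y/2,-y/2)$, with a random sign and with $d$ uniform on $[-L,L]$. Given $a_2$, the vector $Y_2$ is equivalent to the difference of its coordinates together with their $a_2$-weighted mean. These two statistics are independent given the sign. (If $I_2=0$, the difference is not observed.) Changing the sign shifts the weighted mean by at most $y$, and so changes its law by at most $y/(2L)$. Hence
$$v/y\ge\mathbf E\Phi(-yI_2^{1/2})-y/L . \tag{19}$$

Put $\beta=\varphi(1/2)$ and $\gamma=\varphi(1)/2$. For all $s,t\ge0$,
$$\Phi(-t^{1/2})+\beta te^{-s}+\gamma s\ge\Phi(-1/2)+\beta/4>0.396 . \tag{20}$$
To check this, minimize over $s$. For $t\le\gamma/\beta$ the result is the convex function $\Phi(-t^{1/2})+\beta t$, whose minimum is at $t=1/4$. For $t\ge\gamma/\beta$ it is $\Phi(-t^{1/2})+\gamma+\gamma\ln(\beta t/\gamma)$, which is nondecreasing because $z\varphi(z)\le\varphi(1)$.

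Substitute $s=x^2J/2$ and $t=y^2I_2$ in (20) and take expectations. By (18), (19) and $\mathbf EJ\le v/2$,
$$0.396\le v\Big(\frac1y+\frac{\beta y^2}{2x}+\frac{\gamma x^2}4\Big)+\frac yL .$$
For $x=2.1$ and $y=1.8$ the bracket is below $0.961$. Letting $L\to\infty$ and $v\downarrow c_{2,3}$ gives $c_{2,3}>0.41$. ■

## 4. CONCLUSION

For a fixed number of alternatives, the minimax risk of $r$-stage control is asymptotic to $c_{K,r}V^{1-\alpha}w^{2\alpha-1}T^\alpha$ whenever the restriction on stages raises the order of the risk. The logarithmic factor of threshold procedures pays for making an irrevocable rejection safe. It disappears when a doubtful alternative is given a smaller sample instead of being rejected.

The results also apply to incomes with arbitrary distributions on $[0,1]$, such as graded responses in a medical trial. Replacing an income $X$ by a Bernoulli variable with parameter $X$ preserves its mean, so this larger model has the same minimax risk.

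Some limitations remain. In general the constant is characterized by (2), and approximated by finite-scenario games through (15), rather than given in closed form. The exponent $1/100$ and the dependence of $C$ on $K$ have not been optimized, so (1) is not a numerical guarantee for moderate $T$. When $\lambda$ stays bounded, the last stages no longer operate on separate scales, and the constant in front of $T^{1/2}$ is not determined here.

## REFERENCES

Abe, N. and P.M. Long (1999). Associative reinforcement learning using linear probabilistic concepts. In: *Proc. 16th Int. Conf. on Machine Learning*, 3–11.

Che, E. and H. Namkoong (2023). Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.

Chen, L.H.Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer. Berlin.

Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* **32**, 503–513.

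Hirano, K. and J.R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Kolnogorov, A.V. (2018). Gaussian two-armed bandit and optimization of batch data processing. *Probl. Peredachi Inf.* **54**(1), 93–111. (In Russian).

Kolnogorov, A.V. and S.V. Melnikova (2007). Minimax r-stage strategy for the multi-armed bandit problem. In: *Proc. IFAC Workshop on Adaptation and Learning in Control and Signal Processing.*

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer. New York.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Stat.* **44**, 660–681.

Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions. In: *Proc. First Berkeley Symp. on Mathematical Statistics and Probability*, 63–78.

Simchi-Levi, D. and Y. Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* **47**, 1904–1931.

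Thompson, W.R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* **25**, 285–294.

Vogel, W. (1960). An asymptotic minimax theorem for the two-armed bandit problem. *Ann. Math. Stat.* **31**, 444–451.
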